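# Value-at-Risk Optimal Convex Reinsurance of Independent Lines: When Two Deductibles Suffice

Claude

*Autonomous unpublished manuscript*

An insurer's capital depends on the value-at-risk of its whole portfolio, while reinsurance is often bought line by line. This paper determines the form of the treaties that minimize the exact value-at-risk of the total net risk under a profitability constraint. The lines are independent with finite means, the ceded loss functions are increasing and convex, and premiums follow the expectation principle. Under an explicit condition on the loss densities, it is optimal to give each line a change-loss treaty topped by a stop-loss cover, for any number of lines and any confidence level. The condition holds for exponential, Pareto and generalized Pareto losses, and for gamma and Weibull losses with shape parameter at most one. For smooth positive densities, it is also necessary if two deductibles are to suffice for all loadings, profit targets and independent background risks. In the same sense one deductible never suffices, and no finite number suffices if the density increases somewhere. The proof shows that, under the condition, every convex treaty is in distribution a mixture of two-deductible treaties with the same premium.

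**Keywords:** value-at-risk (VaR); optimal reinsurance; convex ceded loss function; multiple lines; background risk; localization

## Introduction

The value-at-risk (VaR) of a single retained loss is the retained part of a single quantile. This identity underlies the explicit solutions of Cai *et al.* (2008), Cheung (2010) and Chi and Tan (2013). Tan and Weng (2012) use it to study the tradeoff between capital and profit. They write an increasing convex treaty as an integral of stop-loss treaties, obtain a linear programme over measures, and find an optimal measure with at most one atom. A change-loss treaty $c(x-d)_+$ is therefore optimal.

With a second line of business, the identity is lost. The VaR of a sum depends on the entire distribution of each retained loss, and it is neither linear nor convex in the treaties. Yet the portfolio problem is the one an insurer faces, and it goes back to de Finetti (1940), who treated it with quota shares and the variance.

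Later work on portfolios has mostly changed the criterion or the contracts.

- Cai and Wei (2012) and Guerra and Moura (2021) study risk-averse criteria, a class that excludes VaR. Zhu *et al.* (2014) use a multivariate VaR in place of the VaR of the sum.
- Cheung *et al.* (2014), Fadina *et al.* (2025) and Boonen *et al.* (2025) take the worst case over all dependence structures. Convex treaties with two deductibles appear in the last two papers, through bounds that split into one term per line. For independent lines, Boonen *et al.* use a normal approximation.
- Acciaio *et al.* (2023) and Shyamalkumar and Wang (2026) let each indemnity depend on all the losses and on external randomness.

To our knowledge, the exact form of VaR-optimal convex treaties on separate independent lines has remained unknown, even for two exponential losses.

This paper finds that form, keeping the treaty class, premium principle and profitability constraint of Tan and Weng. Suppose that each loss has a smooth positive density $p$, with the property that $-(x-y)^2p'(x)/p(x)$ has a nonnegative second derivative in $x$ whenever $0\le y\le E[X\mid X>x]$. Then there is an optimal strategy in which each line receives a treaty

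$$f(x)=c(x-d_1)_++(1-c)(x-d_2)_+,\qquad 0\le c\le1,\quad 0\le d_1\le d_2\le\infty. \tag{1}$$

The insurer keeps the loss up to $d_1$, shares it between $d_1$ and $d_2$, and cedes everything above $d_2$. If the condition holds only above a threshold, as it does for lognormal losses, the conclusion holds above that threshold. We also prove that the condition is necessary when an arbitrary independent background risk is allowed, and that the second deductible is needed already for two identical exponential lines.

The method descends from the localization lemma of Lovász and Simonovits (1993), in the extreme-point form of Fradelizi and Guédon (2004). For an exponential loss, a convex treaty gives the retained loss a log-concave survival function. The sufficiency argument is then close to theirs, and to the count of geometric pieces by Chen *et al.* (2021) for discrete distributions with increasing failure rate. Perturbations controlled by the second derivative of a convex function are familiar from shape optimization; see Lamboley and Novruzi (2009). What we add is a localization theorem for the concave transforms of a general distribution, the exact condition under which it holds, and its use in reinsurance.

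The next section sets out the model. The section after it reformulates the problem in terms of retained loss distributions and states the mixture theorem. We then give the optimal treaties, the converse and two examples, and conclude. Appendix A proves sufficiency. Appendix B proves necessity and the claim of the first example.

## Optimal reinsurance model

Let $X_1,\dots,X_n$ be nonnegative losses with finite means. Let $Z$ be an integrable background loss that cannot be reinsured. On line $i$ the insurer chooses a ceded loss function $f_i$ from

$$\mathcal F=\{f:[0,\infty)\to[0,\infty):\ f\text{ is increasing and convex},\ f(x)\le x\}.$$

Throughout, "increasing" is meant in the weak sense. The retained loss function of $f$ is $r_f(x)=x-f(x)$. The reinsurance premium on line $i$ is $(1+\theta_i)E[f_i(X_i)]$ with $\theta_i>0$, so the total cost is

$$T=Z+\sum_{i=1}^n\Big(r_{f_i}(X_i)+(1+\theta_i)E[f_i(X_i)]\Big).$$

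For $0<\alpha<1$, put $\mathrm{VaR}_\alpha(T)=\inf\{t:\Pr\{T>t\}\le\alpha\}$. An insurer with premium income $\pi$ minimizes $\mathrm{VaR}_\alpha(T-\pi)$ while requiring an expected profit of at least $P$. With $B=\pi-P-E[Z+\sum_iX_i]$, assumed nonnegative, this is the problem

$$\begin{cases}\displaystyle\min_{f_1,\dots,f_n\in\mathcal F}\ \mathrm{VaR}_\alpha(T)\\[2mm] \text{subject to }\ \displaystyle\sum_{i=1}^n\theta_iE[f_i(X_i)]\le B.\end{cases} \tag{2}$$

The model of Tan and Weng is the case $n=1$, $Z=0$.

We now describe the distributional assumptions. A nonnegative loss $X$ with finite mean and survival function $S$ is called *regular above* $\tau\ge0$ if there is $b\in(\tau,\infty]$ such that $\Pr\{X\ge b\}=0$ and $X$ has a positive $C^3$ density $p$ on $(\tau,b)$. Its distribution on $[0,\tau]$ is arbitrary. In particular, $\tau=0$ allows an atom at zero. For $\tau<x<b$, define

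$$g(x)=-\frac{p'(x)}{p(x)},\qquad m(x)=E[X\mid X>x],$$

$$Q(x,y)=\frac{\partial^2}{\partial x^2}\big[g(x)(x-y)^2\big]=g''(x)(x-y)^2+4g'(x)(x-y)+2g(x).$$

The condition that governs the problem is

$$Q(x,y)\ge0\qquad\text{whenever }\tau<x<b\text{ and }\tau\le y\le m(x). \tag{C}$$

For thresholds $\tau_1,\dots,\tau_n$, our assumption on dependence is:

**(I)** For each $i$, conditionally on $X_i>\tau_i$, the loss $X_i$ is independent of $\big(Z,(X_j)_{j\ne i}\big)$.

This holds if $X_1,\dots,X_n,Z$ are independent. With $\tau_i=0$, it also holds if claim occurrences depend arbitrarily on each other and on $Z$, while the severities are independent of each other and of everything else.

## Reformulation through the retained loss distribution

We give $\mathcal F$ the topology of locally uniform convergence. The following facts are standard, and the representation is the one used by Tan and Weng.

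**Lemma 1** The set $\mathcal F$ is compact. For $f\in\mathcal F$, both $f$ and $r_f$ are increasing and 1-Lipschitz, and $f(x)=\int(x-t)_+\,\mu(dt)$ for a unique measure $\mu$ on $[0,\infty)$ of mass at most one.

The points in the support of $\mu$ are the *deductibles* of $f$. We call $f$ *simple above* $\tau$ if

$$f(x)=\int_{[0,\tau)}(x-t)_+\,\mu(dt)+s\big[c(x-d_1)_++(1-c)(x-d_2)_+\big],$$

where $s=1-\mu([0,\tau))$, $0\le c\le1$ and $\tau\le d_1\le d_2\le\infty$. For $\tau=0$, these are the treaties (1).

When several risks are present, the exceedance probability of $T$ is not linear in $\mu$. It is, however, linear in the survival function of the retained loss,

$$A_f(z)=\Pr\{r_f(X)>z\},\qquad z\ge0.$$

The price of working with $A_f$ is that the feasible set is in general not convex. We say that $f_0$ is an *equal-premium mixture* of members of $\mathcal K\subset\mathcal F$ if there is a probability measure $\Lambda$, carried by $\mathcal K_0=\{f\in\mathcal K:E[f(X)]=E[f_0(X)]\}$, such that

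$$A_{f_0}(z)=\int A_f(z)\,\Lambda(df)\qquad\text{for all }z\ge0. \tag{3}$$

**Lemma 2** Let $\mathcal K\subset\mathcal F$ be closed. If $f_0$ is not an equal-premium mixture of members of $\mathcal K$, there is a Lipschitz function $u$ with $E[u(r_f(X))]>E[u(r_{f_0}(X))]$ for all $f\in\mathcal K_0$.

**Proof** Since $\|A_f-A_{\tilde f}\|_1\le E|f(X)-\tilde f(X)|$, the map $f\mapsto A_f$ is continuous into $L^1(0,\infty)$. Hence $\mathcal K_0$ is compact, and the right-hand sides of (3) form a convex, weakly compact set. By right-continuity, $A_{f_0}$ lies outside this set. Separate it by some $u'\in L^\infty$, and use $E[u(r_f(X))]=u(0)+\int u'A_f$. $\square$

The main structural result is the following.

**Theorem 1** Let $X$ be regular above $\tau$ and satisfy (C). Then every $f_0\in\mathcal F$ is an equal-premium mixture of treaties that are simple above $\tau$ and agree with $f_0$ on $[0,\tau]$.

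**Remark 1** Condition (C) arises as follows. Let $q$ be the inverse of $r_f$, so that $q$ is convex and $A_f=S(q)$. To split $A_f$ into two equally likely parts, replace $q$ by $q\pm\varepsilon w$. The average of the two survival functions is then wrong at order $\varepsilon^2$, and the correction needed in $q$ is $\varepsilon^2g(q)w^2/2$. Between deductibles, $w$ is a multiple of $q-y$ for some $y$. The correction preserves convexity there exactly when $Q(q,y)\ge0$. Keeping the premium fixed confines $y$ to the range in (C).

## Optimal solutions and examples

**Theorem 2** Suppose that each $X_i$ is regular above $\tau_i$ and satisfies (C), and that (I) holds. Then, for all $\alpha\in(0,1)$, $\theta_i>0$ and $B\ge0$, problem (2) has an optimal solution in which each $f_i$ is simple above $\tau_i$. In particular, if every $\tau_i$ is zero, there is an optimal solution with

$$f_i(x)=c_i(x-d_{i,1})_++(1-c_i)(x-d_{i,2})_+,\qquad i=1,\dots,n.$$

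Table 1 lists distributions to which the theorem applies. If $h$ is positive and concave, then $(x-y)^2/h(x)$ is convex in $x$ for every $y$. Thus (C) holds whenever $g$ is a nonnegative combination of reciprocals of positive concave functions. This verifies all rows but the last. In the last row, $Q(x,y)=2-2(a-1)y^2/x^3$ and $m(x)\le x+a$, which give (C) above $3a$.

**Table 1** Loss distributions satisfying (C), up to a change of scale

| Distribution | $g(x)$ | $\tau$ |
|---|---|---|
| Exponential | $1$ | $0$ |
| Pareto, $S(x)=(1+x)^{-a}$, $a>1$ | $(a+1)/(1+x)$ | $0$ |
| Generalized Pareto, $-1\le\xi<1$ | $(1+\xi)/(1+\xi x)$ | $0$ |
| Gamma, shape $a\le1$ | $1+(1-a)/x$ | $0$ |
| Weibull, shape $a\le1$ | $(1-a)/x+a/x^{1-a}$ | $0$ |
| Burr, $S(x)=(1+x^a)^{-k}$, $a\le1<ak$ | $(1-a)/x+a(k+1)/(x+x^{1-a})$ | $0$ |
| Lognormal with mode $1$ | $\ln x/(\sigma^2x)$ | $e^2$ |
| Gamma, shape $a>1$ | $1-(a-1)/x$ | $3a$ |

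A model that splices an arbitrary body to a generalized Pareto tail with $-1\le\xi<1$ is covered above the splicing point.

We turn to the converse. Fix $\alpha\in(0,1)$ and a loss $X$ that is regular above $\tau$. We say that *$k$ deductibles suffice for $X$* if, for every $\theta>0$, every $B>0$ and every bounded $Z$ independent of $X$, problem (2) with $n=1$ has an optimal solution with at most $k$ deductibles in $[\tau,\infty)$.

**Theorem 3** For every $\alpha\in(0,1)$ and every $X$ that is regular above $\tau$:

(a) One deductible does not suffice for $X$.

(b) Two deductibles suffice for $X$ if and only if (C) holds.

(c) If $p'(x)>0$ for some $x\in(\tau,b)$, then no finite number of deductibles suffices for $X$.

**Remark 2** Part (a) shows that the change-loss solution of Tan and Weng depends on the absence of other risks, whatever the regular loss distribution. Part (c) shows that some positive threshold is unavoidable in the last two rows of Table 1. A decreasing density is not enough for part (b). For the half-normal distribution with $\tau=0$, we have $Q(x,y)=6x-4y$, which is negative at $y=m(x)$ when $x$ is small.

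**Remark 3** The proof of Theorem 2 preserves each line's expected ceded loss. The theorem therefore remains true under any further constraints that confine the vector of these expectations to a closed set, provided the problem is feasible. The same proof replaces any strategy by a simple one without increasing $E[\chi(T)]$, where $\chi$ is any given bounded measurable function. This covers the one-period ruin probability. It also applies to the conditional VaR, $\min_t\{t+E[(T-t)_+]/\alpha\}$, by fixing a minimizing $t$.

The first example shows that the second deductible is needed without any specially constructed background risk.

**Example 1** Let $X_1,X_2$ be independent standard exponential losses. Take $Z=0$, $\theta_1=\theta_2=\theta$ and $B=2\theta\sqrt\alpha$. Lemma B.3 shows that, for all sufficiently small $\alpha$, no pair of change-loss treaties is optimal. The solution given by Theorem 2 must then have $0<c_i<1$ and $d_{i,1}<d_{i,2}<\infty$ on at least one line.

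**Example 2** Let claims arrive during the year $[0,1]$ according to a homogeneous Poisson process, with independent sizes from one Pareto distribution of Table 1. Suppose that a treaty $f_0\in\mathcal F$ is applied to each claim. Write the measure $\Lambda$ of Theorem 1 as the distribution of $f_t$ for $t$ uniform on $[0,1]$, and apply $f_t$ to a claim arriving at time $t$. Given the number of claims, the unordered arrival times are independent and uniform. The annual retained loss thus has exactly the same distribution as under $f_0$, and the premium is unchanged. Every convex per-claim treaty can therefore be replicated by a deterministic calendar of treaties of the form (1). We do not claim that a single treaty of this form, used all year, is optimal.

## Conclusion

For independent lines satisfying (C) with threshold zero, the search over increasing convex treaties in the VaR model with expectation premiums reduces exactly to three parameters per line. For smooth positive densities, (C) is precisely the condition under which two deductibles suffice in every independent environment.

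The result determines the form of the optimal treaties, but not their parameters in closed form. The remaining finite-dimensional problem need not be convex. The proofs use (I), and they use the fact that the premium depends only on the expected ceded loss. Dependent severities and other premium principles remain open, as does the number of deductibles needed for a decreasing density that violates (C).

## Appendix A

### Derivation of the optimal treaties

Until the proof of Theorem 1, we assume that $\tau=0$, that $\Pr\{X=0\}=0$, and that (C) holds. Let $\mathcal G$ be the compact set of treaties (1). We add penalties to a linear objective, show that every minimizer of the penalized problem lies in $\mathcal G$, and then remove the penalties.

Define the quadratic form

$$H(x;a,a')=g''(x)a^2+4g'(x)aa'+2g(x)a'^2,$$

so that $H(x;x-y,1)=Q(x,y)$.

**Lemma A.1**

(a) We have $g\ge0$. As $x\downarrow0$, the function $xg(x)$ is bounded, and $xp(x)$ and $x^2p'(x)$ tend to zero.

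(b) For each compact $U\subset(0,b)$, there is $C_1\ge0$ such that $H(x;a,a')\ge-2C_1a^2$ for all $x\in U$ and all real $a,a'$.

**Proof** (a) Taking $y=x$ in (C) gives $g\ge0$. Taking $y=0$ shows that $x^2g(x)$ is convex, so it has a limit in $[0,\infty]$ at zero. A positive limit would give $p(x)\ge c'e^{c/x}$ near zero for some $c,c'>0$, which is not integrable. The limit is therefore zero, and convexity makes $xg(x)$ increasing. Since $p$ is decreasing, $xp(x)\le\Pr\{X\le x\}\to0$. Finally, $x^2p'(x)=-xg(x)\cdot xp(x)$.

(b) Choose $\kappa>0$ smaller than the minima of $x$ and $m(x)-x$ on $U$. If $|a|\le\kappa|a'|$ and $a'\neq0$, then $H=a'^2Q(x,x-a/a')\ge0$. Otherwise $|a'|\le|a|/\kappa$, and $H\ge-(|g''|+4|g'|/\kappa)a^2$. $\square$

Fix $f_0\in\mathcal F$, a Lipschitz function $u$, and constants $K,\eta>0$. Put $e_0=E[r_{f_0}(X)]$ and $\ell(f)=\sup_{x<b}r_f(x)$, and consider

$$J(f)=E[u(r_f(X))]+K\big(E[r_f(X)]-e_0\big)^2-\eta\int_0^\infty A_f(z)^2\,dz+\eta\,\ell(f). \tag{A.1}$$

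The sum of the first three terms is Lipschitz as a function of $A_f\in L^1$, with constant

$$C_0=\|u'\|_\infty+2KE[X]+2\eta.$$

The last term is lower semicontinuous and vanishes for full reinsurance. Hence $J$ has a minimizer $f$ on $\mathcal F$, and $\ell=\ell(f)$ is finite. If $\ell=0$, then $f(x)=x$ and $f\in\mathcal G$. We assume from now on that $\ell>0$, and write $r=r_f$ and $A=A_f$.

**Lemma A.2** The function $r$ first reaches the value $\ell$ at a point $D<b$. It is strictly increasing on $[0,D]$ and constant on $[D,\infty)$.

**Proof** For $0<\delta<\ell$, compare $r$ with the admissible retained loss function $\min\{r,\ell-\delta\}$. Minimality gives $\eta\delta\le C_0\delta A(\ell-\delta)$. Letting $\delta\downarrow0$, we obtain $\Pr\{r(X)=\ell\}\ge\eta/C_0>0$, so $D<b$. The rest follows because $r$ is increasing and concave. $\square$

Let $q:[0,\ell]\to[0,D]$ be the inverse of $r$, and extend it by $q(z)=z$ for $z<0$. Then $q$ is continuous and convex. We have $A(z)=S(q(z))$ for $0\le z<\ell$ and $A(z)=0$ for $z\ge\ell$. Let $\nu=q''$, a locally finite nonnegative measure on $(-\infty,\ell)$ carried by $[0,\ell)$.

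**Lemma A.3** Let $w$ and $v$ be continuous functions on $(-\infty,\ell]$ that vanish on $(-\infty,0]$. Suppose that, for some constant $C$,

$$|w''|\le C\nu,\qquad v''\ge-C\nu,\qquad |w|+|v|\le Cq\ \text{ on }[0,\ell],\qquad\int_0^\ell p(q)w\,dz=0,$$

where the first two inequalities are between measures on $(-\infty,\ell)$. Then, with $R=v-g(q)w^2/2$,

$$\eta\int_0^\ell p(q)^2w^2\,dz\le C_0\int_0^\ell p(q)|R|\,dz. \tag{A.2}$$

**Proof** For small $\varepsilon>0$, the functions $q_\pm=q\pm\varepsilon w+\varepsilon^2v$ are convex, equal the identity on $(-\infty,0]$, and satisfy $q_\pm(\ell)<b$. Their inverses, continued by the constant $\ell$, are the retained loss functions of treaties $f_\pm\in\mathcal F$ with $\ell(f_\pm)=\ell$.

We have $S'=-p$, $S''=gp$ and $|q_\pm-q|=O(\varepsilon q)$. By Lemma A.1(a), $x^2S''(x)$ is uniformly continuous on $(0,D']$ for each $D'<b$. Taylor's formula therefore gives, uniformly for $0<z<\ell$,

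$$A_{f_\pm}-A=\mp\varepsilon p(q)w-\varepsilon^2p(q)R+o(\varepsilon^2).$$

The first-order term has integral zero, so the mean retained loss changes by $O(\varepsilon^2)$. Substitution in (A.1) yields

$$0\le\frac{J(f_+)+J(f_-)}2-J(f)\le\varepsilon^2\Big(C_0\int p(q)|R|-\eta\int p(q)^2w^2\Big)+o(\varepsilon^2).$$

This proves (A.2). $\square$

**Lemma A.4** The support of $\nu$ has no accumulation point in $(0,\ell]$.

**Proof** Suppose that $z_0$ is such a point. Let $U\subset(0,b)$ be a compact neighbourhood of $q(z_0)$, and take $C_1$ from Lemma A.1(b). For any $\delta>0$, there are six disjoint compact intervals $I_1<\dots<I_6$ in $(0,\ell)$, each of positive $\nu$-measure, whose convex hull is mapped by $q$ into a subinterval of $U$ of length at most $\delta$.

Let $\nu_j$ be the restriction of $\nu$ to $I_j$, normalized to have mass one. Let $\beta_j$ be its mean, and put $G_j(z)=\int(z-t)_+\,\nu_j(dt)$. Choose $(a_1,\dots,a_4)\ne0$ such that $w=\sum_{j\le4}a_jG_j$ satisfies the three linear equations

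$$\sum_{j\le4}a_j=0,\qquad\sum_{j\le4}a_j\beta_j=0,\qquad\int_0^\ell p(q)w\,dz=0.$$

Then $w\not\equiv0$, $|w''|\le C\nu$, and $w$ vanishes outside the convex hull of $I_1\cup\dots\cup I_4$. By the chain rule and Lemma A.1(b),

$$\big(g(q)w^2\big)''=H(q;q'w,w')\,dz+g'(q)w^2\,\nu+2g(q)w\,w''\ \ge\ -2C_1q'^2w^2\,dz-C'\nu \tag{A.3}$$

for some constant $C'$.

We cancel the first term on the right by a small correction. For $\zeta$ to the left of $I_5$, set

$$\Gamma_\zeta(z)=(z-\zeta)_+-(1+\lambda_\zeta)G_5(z)+\lambda_\zeta G_6(z),\qquad\lambda_\zeta=\frac{\beta_5-\zeta}{\beta_6-\beta_5}.$$

This function vanishes outside $[\zeta,z^*]$, where $z^*=\max I_6$. It is concave on $[\zeta,\max I_5]$ and convex afterwards, so it is nonnegative. Since $G_5\ge G_6\ge0$, it is at most $z^*-\zeta$. Define

$$R(z)=C_1\int q'(\zeta)^2w(\zeta)^2\,\Gamma_\zeta(z)\,d\zeta,\qquad v=\tfrac12g(q)w^2+R.$$

Then $R''$ is the sum of $C_1q'^2w^2\,dz$ and multiples of $\nu_5$ and $\nu_6$. By (A.3), $w$ and $v$ satisfy the hypotheses of Lemma A.3.

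Convexity of $q$ gives $q'(\zeta)(z^*-\zeta)\le q(z^*)-q(\zeta)\le\delta$ on the support of $w$. Hence $\int|R|\le C_1\delta^2\int w^2$. Inequality (A.2) now implies

$$\eta\,(\min_Up)^2\le C_0C_1\,\delta^2\max_Up.$$

Only $\delta$ varies in this inequality, and it is false for small $\delta$. $\square$

**Proposition A.1** Every minimizer of $J$ belongs to $\mathcal G$.

**Proof** By Lemma A.2, it is enough to show that the support of $\nu$ has at most one point. Otherwise, by Lemma A.4, it has two largest points $z_1<z_2$ in $[0,\ell)$. Both are atoms, and $q$ is affine on $(z_1,z_2)$ and on $(z_2,\ell)$. Put $x_j=q(z_j)$ and

$$w(z)=(z-z_1)_+-\lambda(z-z_2)_+,$$

where $\lambda$ is chosen so that $\int_0^\ell p(q)w\,dz=0$. Necessarily $\lambda>1$. Let $v=g(q)w^2/2$ on $(0,\ell]$, and let $v=0$ on $(-\infty,0]$.

On $(z_1,z_2)$, the function $w$ is a multiple of $q-x_1$. Since $0\le x_1\le q$ there, (C) shows that $v$ is convex on this interval.

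On $(z_2,\ell)$, the function $w$ is a negative multiple of $q-y$ for some $y>x_2$. The integral of $p(q)w$ over this interval is negative, so $\int_{x_2}^D(x-y)p(x)\,dx>0$. Therefore

$$y<E[X\mid x_2<X<D]\le m(x_2)\le m(x)\qquad\text{for }x_2\le x<b.$$

By (C), $v$ is convex on $(z_2,\ell)$ as well.

The function $v$ is nonnegative and vanishes up to $z_1$, so it is convex on $(-\infty,z_2)$. The jump of $v'$ at $z_2$ is finite, and $\nu(\{z_2\})>0$. Thus $v''\ge-C\nu$ for some $C$. The bound $|w|+|v|\le Cq$ and continuity at zero are immediate if $z_1>0$, and follow from Lemma A.1(a) if $z_1=0$. Lemma A.3 applies with $R=0$ and gives $w\equiv0$, a contradiction. $\square$

**Proof of Theorem 1** First keep the assumptions of this appendix. For $L>0$, let $r_L=\min\{r_{f_0},L\}$. Compare a minimizer of $J$ with the treaty that retains $r_L$. By Proposition A.1 and the bound $\int A_f^2\le E[X]$,

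$$\min_{f\in\mathcal G}\Big\{E[u(r_f(X))]+K\big(E[r_f(X)]-e_0\big)^2\Big\}\le E[u(r_L(X))]+K\big(E[r_L(X)]-e_0\big)^2+\eta(L+E[X]).$$

Let $\eta\downarrow0$ and then $L\to\infty$. The right-hand side tends to $E[u(r_{f_0}(X))]$. Now let $K\to\infty$ along a sequence for which the minimizers on the left converge in $\mathcal G$. Their limit $f$ satisfies

$$E[f(X)]=E[f_0(X)],\qquad E[u(r_f(X))]\le E[u(r_{f_0}(X))].$$

Since $u$ was an arbitrary Lipschitz function, Lemma 2 shows that $f_0$ is an equal-premium mixture of members of $\mathcal G$.

In the general case, let $\mu_0$ represent $f_0$ and put $s=1-\mu_0([0,\tau))$. If $s=0$, then $f_0$ is already simple above $\tau$. Otherwise there is $\tilde f_0\in\mathcal F$ such that

$$r_{f_0}(x)=r_{f_0}(\tau)+s\,r_{\tilde f_0}(x-\tau),\qquad x\ge\tau.$$

The conditional distribution of $X-\tau$ given $X>\tau$ has no atom at zero and satisfies (C) with threshold zero. Apply the case just proved to this distribution and to $\tilde f_0$. Substitute the resulting members of $\mathcal G$ for $\tilde f_0$ in the last display, leaving $f_0$ unchanged on $[0,\tau]$. This gives the required mixture. $\square$

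**Proof of Theorem 2** The feasible set of (2) is a nonempty compact subset of $\mathcal F^n$. If the treaties converge, then $T$ converges almost surely. By Fatou's lemma, $\mathrm{VaR}_\alpha(T)$ is lower semicontinuous. An optimal solution therefore exists. Let $t$ be its VaR, so that $\Pr\{T>t\}\le\alpha$.

Fix a line $i$ and apply Theorem 1 to its treaty. Let $T_f$ be the total cost when that treaty is replaced by $f$. For $\Lambda$-almost every $f$, the premium is unchanged, and $T_f=T$ on $\{X_i\le\tau_i\}$. Given $X_i>\tau_i$, the distributions of $r_f(X_i)$ average to the distribution of the original retained loss. By (I),

$$\int\Pr\{T_f>t\}\,\Lambda(df)=\Pr\{T>t\}\le\alpha.$$

Hence some $f$ that is simple above $\tau_i$ and has the same premium satisfies $\Pr\{T_f>t\}\le\alpha$. The new strategy is feasible and optimal. Repeat this for $i=1,\dots,n$. $\square$

## Appendix B

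### Necessity and some lemmas

In Lemmas B.1 and B.2, $X$ is regular above $\tau$ and $\alpha$ is fixed. Let $\mathcal K$ be the set of treaties with at most $k$ deductibles in the open interval $(\tau,\infty)$. This set is closed, because convergence in $\mathcal F$ implies vague convergence of the representing measures on that interval. If $k$ deductibles suffice, then each of the one-line problems in that definition has an optimal solution in $\mathcal K$.

**Lemma B.1** Suppose that $k$ deductibles suffice for $X$. Let $f_0\in\mathcal F$ vanish on $[0,d]$ for some $d\in(\tau,b)$, with $r_{f_0}$ bounded and $E[f_0(X)]>0$. Then $f_0$ is an equal-premium mixture of members of $\mathcal K$.

**Proof** Suppose not, and take $u$ from Lemma 2. Adding a linear function, we may assume that $u$ is increasing. Since $S(d)<1$, we can choose $\theta>0$ with $(1+\theta)S(d)<1$. Put $B=\theta E[f_0(X)]$. For feasible $f$, define

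$$\sigma_f=E[f_0(X)]-E[f(X)]\ge0,\qquad Y_f=r_f(X)-(1+\theta)\sigma_f,$$

and write $Y_0=Y_{f_0}$. The total cost is $Z+Y_f$ plus a constant that does not depend on $f$. We have $E[(Y_0-d)_+]=E[(X-d)_+]-E[f_0(X)]$, and so

$$E[(Y_f-d)_+]\ge E\big[(Y_f-d)1_{\{X>d\}}\big]\ge E[(Y_0-d)_+]+\big(1-(1+\theta)S(d)\big)\sigma_f.$$

The function $E[u(Y_f)]-E[u(Y_0)]$ is continuous on the compact set of feasible $f\in\mathcal K$, and it is positive where $\sigma_f=0$. Hence, for large $K$, the increasing Lipschitz function $\chi(y)=u(y)+K(y-d)_+$ makes $E[\chi(Y_f)]-E[\chi(Y_0)]$ bounded below by a positive constant on that set. As $Y_f\le X$, there is $L>\sup r_{f_0}$ such that

$$E[\chi(\min\{Y_f,L\})]>E[\chi(Y_0)]\qquad\text{for all feasible }f\in\mathcal K.$$

Put $y_0=-(1+\theta)E[f_0(X)]-1$. For small $\lambda>0$, the function

$$F(y)=\alpha+\lambda\big(\chi(y)-E[\chi(Y_0)]\big)$$

takes values in $(0,1)$ on $[y_0,L]$. Let $Z$ be independent of $X$, and let $-Z$ have the distribution function equal to $0$ below $y_0$, to $F$ on $[y_0,L)$, and to $1$ from $L$ on. Then $Z$ is bounded, and

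$$\Pr\{Z+Y_0>0\}=\alpha<\Pr\{Z+Y_f>0\}$$

for every feasible $f\in\mathcal K$. Thus $\mathrm{VaR}_\alpha(Z+Y_0)\le0<\mathrm{VaR}_\alpha(Z+Y_f)$. No member of $\mathcal K$ is optimal, a contradiction. $\square$

The next lemma applies this to treaties that cede very little below their last deductible.

**Lemma B.2** Suppose that $k$ deductibles suffice for $X$. Let $\tau<d_1<\dots<d_N<d_{N+1}=\ell<b$, and let $\varphi(z)=\sum_{j\le N}a_j(z-d_j)_+$ with all $a_j>0$. Then there is a random function $\Phi(z)=\sum_{j\le N}\xi_j(z-d_j)_+$, with bounded $\xi_j\ge0$, such that:

(a) almost surely, at most $k-1$ of the $\xi_j$ are nonzero;

(b) $E[\Phi]=\varphi$, and $\int_\tau^\ell p\Phi=\int_\tau^\ell p\varphi$ almost surely;

(c) $g(z)\operatorname{Var}\Phi(z)$ is convex on each interval $(d_j,d_{j+1})$.

**Proof** Put $M=\int_\tau^\ell p\varphi$, and fix $\kappa>0$ with $\ell+\kappa<b$. For small $\varepsilon$, let $f_\varepsilon$ be the treaty whose retained loss function is the inverse of $z+\varepsilon\varphi(z)$ up to the level $\ell$, and is constant afterwards. Apply Lemma B.1 to $f_\varepsilon$, and let $f$ be drawn from the resulting mixture.

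We have $A_{f_\varepsilon}(\ell)=0$, $A_{f_\varepsilon}=S$ on $[0,d_1)$, and $A_f\le S$. Hence, almost surely, $r_f\le\ell$ on $[0,b)$ and $A_f=S$ on $[0,d_1)$. For $\tau<z<\ell$, put

$$q_f(z)=\sup\{x<b:r_f(x)\le z\},\qquad\Phi_\varepsilon(z)=\frac{q_f(z)-z}{\varepsilon}\ge0.$$

Then $A_f=S(q_f)$, and $\Phi_\varepsilon=0$ on $(\tau,d_1)$. The mixture identity and the equality of premiums give

$$E\big[S(z+\varepsilon\Phi_\varepsilon(z))\big]=S(z+\varepsilon\varphi(z)), \tag{B.1}$$

$$\int_\tau^\ell\big[S(z)-S(z+\varepsilon\Phi_\varepsilon(z))\big]\,dz=\varepsilon(M+o(1)), \tag{B.2}$$

where the $o(1)$ term is deterministic.

*Bounds.* Fix $\ell'\in(d_N,\ell)$. Since $r_f$ is 1-Lipschitz, $q_f(z)\ge z+\min\{\varepsilon\Phi_\varepsilon(\ell'),\kappa\}$ for $\ell'\le z<\ell$. By (B.2) and the positivity of $p$, there is a deterministic bound on $\Phi_\varepsilon(\ell')$ that holds for all small $\varepsilon$. On $(\tau,\ell']$, the function $q_f$ is then the inverse of $r_f$, and $\Phi_\varepsilon$ is increasing and convex. Using the same bound at a point between $\ell'$ and $\ell$, we see that the slopes of $\Phi_\varepsilon$ on $(\tau,\ell']$, including the right slope at $\ell'$, are also uniformly bounded.

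*Kinks.* For small $\varepsilon$, the treaty $f$ has a deductible beyond $q_f(\ell')$. Otherwise $r_f$ would continue from that point with slope $1-O(\varepsilon)$, and $r_f(\ell+\kappa)$ would exceed $\ell$. So $\Phi_\varepsilon$ has at most $k-1$ kinks in $(\tau,\ell')$.

*Second-order expansion.* Expand (B.1) about $z+\varepsilon\varphi(z)$. On compact subsets of $(\tau,\ell)$, this gives

$$\frac2\varepsilon\big(E[\Phi_\varepsilon]-\varphi\big)=g\,E\big[(\Phi_\varepsilon-\varphi)^2\big]+O(\varepsilon). \tag{B.3}$$

*Passage to the limit.* By the Arzelà–Ascoli and Prokhorov theorems and a diagonal argument, there is a sequence $\varepsilon\downarrow0$ along which $\Phi_\varepsilon$ converges in distribution, in the uniform norm on each $(\tau,\ell']$. The limit is a random convex function $\Phi$ on $(\tau,\ell)$. It vanishes up to $d_1$ and has at most $k-1$ kinks.

By (B.3), $E[\Phi]=\varphi$. The nonnegative measure $\Phi''$ is therefore almost surely carried by $\{d_1,\dots,d_N\}$. This gives the stated form of $\Phi$ and part (a).

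From (B.2), $\int_\tau^{\ell'}p\Phi\le M$ for every $\ell'<\ell$. Hence $\int_\tau^\ell p\Phi\le M$ almost surely, and equality holds because the expectation of the left-hand side is $M$. This proves (b) and bounds the $\xi_j$.

Finally, $\varphi$ is affine on $(d_j,d_{j+1})$. On each compact subinterval, the left-hand side of (B.3) is therefore convex for small $\varepsilon$. Its limit is $g\operatorname{Var}\Phi$, which proves (c). $\square$

**Proof of Theorem 3** (a) With $k=1$, Lemma B.2 gives $\Phi=0$, contrary to $E[\Phi]=\varphi$.

(b) Sufficiency follows from Theorem 2. For necessity, take $k=N=2$ in Lemma B.2. Define

$$\psi(d)=\int_d^\ell(x-d)p(x)\,dx,\qquad\varphi_j(z)=\frac{(z-d_j)_+}{\psi(d_j)},\qquad\varphi=\frac{\varphi_1+\varphi_2}2.$$

Parts (a) and (b) of that lemma force $\Phi$ to equal $\varphi_1$ or $\varphi_2$, each with probability one half. So $g\,(\varphi_1-\varphi_2)^2$ is convex on $(d_1,d_2)$ and on $(d_2,\ell)$.

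The first interval gives $Q(x,d_1)\ge0$ for $d_1<x<d_2$. As $d_1$, $d_2$ and $\ell$ are arbitrary, continuity yields $Q(x,y)\ge0$ for $\tau\le y\le x$.

On the second interval, $\varphi_1-\varphi_2$ is a nonzero multiple of $z-y$, where

$$y=d_2+\frac{(d_2-d_1)\,\psi(d_2)}{\psi(d_1)-\psi(d_2)}.$$

Thus $Q(x,y)\ge0$ for $d_2<x<\ell$. Fix $x$ and $\ell$, and let $d_1<d_2$ both increase to $x$. Then $y$ tends to $x-\psi(x)/\psi'(x)=E[X\mid x<X<\ell]$. As $\ell$ ranges over $(x,b)$, this limit ranges over $(x,m(x))$. Continuity gives the rest of (C).

(c) Suppose that $k$ deductibles suffice. Take $N=k$ in Lemma B.2, with $[d_1,\ell]$ inside an interval where $g<0$. Put $V=\operatorname{Var}\Phi$. On each $(d_j,d_{j+1})$ the function $\Phi$ is affine, so $V''\ge0$, and the Cauchy–Schwarz inequality gives $V'^2\le2VV''$. Part (c) of the lemma gives

$$|g|V''\le g''V+2g'V'\le C\big(V+\sqrt{VV''}\big).$$

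Since $|g|$ is bounded away from zero, it follows that $V''\le C'V$, and then $|V'|\le\sqrt{2C'}\,V$. The function $V$ is continuous and $V(d_1)=0$, so Gronwall's inequality gives $V\equiv0$. Hence $\Phi=\varphi$ almost surely. This function has $k$ nonzero coefficients, contrary to part (a) of the lemma. $\square$

**Lemma B.3** In Example 1, for fixed $\theta>0$ and all sufficiently small $\alpha$, no pair of change-loss treaties is optimal.

**Proof** Write $\alpha=e^{-2h}$, with $h$ large. The constraint is $E[f_1(X_1)]+E[f_2(X_2)]\le2e^{-h}$, so the premium tends to zero as $h\to\infty$. Denote the retained losses by $Y_1,Y_2$.

*A benchmark.* Take $f_1(x)=(x-h)_+$ and $f_2(x)=\frac34(x-d)_+$, where $d=h+\ln\frac34$. This pair is feasible. It satisfies $\Pr\{Y_2>y\}\le e^{3d-4y}$ for all $y$, and $E[e^{4Y_1}]\le\frac43e^{3h}$. Hence $\Pr\{Y_1+Y_2>y\}\le\frac9{16}e^{6h-4y}$, and the VaR of $Y_1+Y_2$ is at most $2h-\frac12\ln\frac43$. Since $\frac12\ln\frac43>\frac18$, every optimal pair satisfies

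$$t:=\mathrm{VaR}_\alpha(Y_1+Y_2)\le2h-\tfrac18 .$$

*Bounds on an optimal change-loss pair.* Suppose that $f_i(x)=(1-s_i)(x-d_i)_+$ is optimal, with $0\le s_i<1$ and $0\le d_i\le\infty$. For $x\le h-1$ we have $f_i(x)\le e^xE[f_i(X_i)]<1$. It follows that $\Pr\{Y_1+Y_2>2h-4\}\ge e^2\alpha$, so $t\ge2h-4$.

Next, $d_1\le3h/2$. Otherwise the event $\{h/2+1<X_2<h-1,\ X_1+X_2>2h+1\}$ would imply $Y_1+Y_2>2h$, and it has probability $(h/2-2)\alpha/e>\alpha$. Similarly, $d_2\le3h/2$.

Also, $\Pr\{Y_1+Y_2\ge y\}\ge e^{-y}$ for $0\le y\le d_1+d_2$. As $t<2h$, this forces $d_1+d_2\le t$. The constraint and the inequality between arithmetic and geometric means give

$$(1-s_1)(1-s_2)\le e^{d_1+d_2-2h}\le e^{-1/8}.$$

We may therefore assume that $s_1\ge1/20$.

*An improvement.* First raise $d_1$ by a small $\delta>0$. This lowers the expected ceded loss by $\Delta=(1-s_1)e^{-d_1}(1-e^{-\delta})$. It raises $Y_1$ by at most $(1-s_1)\delta$. The hazard rate of $Y_1$ is at most $1/s_1$, so $\Pr\{Y_1+Y_2>t\}$ rises by at most

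$$\alpha\big(e^{(1-s_1)\delta/s_1}-1\big)\le21e^{-h/2}\Delta.$$

Now let $Y_1$ denote the modified retained loss, and cede in addition $\gamma(Y_1-t+1)_+$. The resulting treaty is still in $\mathcal F$. The level $t-1$ lies above the deductible. With $\rho=\Pr\{Y_1>t-1\}$, the additional expected ceded loss is thus $\gamma s_1\rho$. Choose $\gamma$ so that this equals $\Delta$; then $\gamma<1$ for small $\delta$.

On the event $\{t-\frac12<Y_1<t\}$, the new cover lowers $Y_1$ by at least $\gamma/2$. Every subinterval of $(0,1)$ carries $Y_2$-probability at least $e^{-2}$ times its length, because $r_{f_2}$ is 1-Lipschitz and $r_{f_2}(2)>1$. The exceedance probability therefore falls by at least

$$\frac{\gamma}{2}\,e^{-2}\rho\,\big(e^{-1/(2s_1)}-e^{-1/s_1}\big)\ge c_0\Delta,$$

where $c_0>0$ is an absolute constant, since $1/20\le s_1<1$.

For large $h$, we have $c_0>21e^{-h/2}$. The two changes together keep the premium fixed and bring the exceedance probability at $t$ strictly below $\alpha$. The new retained total has a continuous distribution, so its VaR is smaller than $t$. This contradicts optimality. $\square$
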